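\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathsf E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Hess}{Hess}

\title[The step-size threshold on Hadamard manifolds]{The Sharp Step-Size Threshold for Convergence of Subgradient Iterates on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On a Hadamard manifold, bounded subgradient iterates with non-summable diminishing step-sizes approach the solution set, and they converge to a single minimizer if the step-sizes are square-summable. We determine how far square summability can be relaxed. For step-sizes of order $k^{-1/2}(\ln k)^{-\beta}$ in dimension $n\ge2$, the critical exponent is
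\[
\beta_n=\frac12-\frac1{4+2\lfloor (n-1)^2/4\rfloor}.
\]
If $\beta>\beta_n$, every bounded subgradient sequence of every convex function on every real-analytic Hadamard $n$-manifold converges to a minimizer. If $0\le\beta\le\beta_n$, this fails in hyperbolic $n$-space, for a Lipschitz function with compact solution set. In particular, the standard step-size $1/\sqrt k$ does not guarantee convergence even in the Poincar\'e disk. The threshold is an effect of curvature: in $\R^n$, convergence persists strictly below $\beta_n$.
\end{abstract}

\maketitle

\section{Introduction}

The subgradient method minimizes a convex function $f$ on a Hadamard manifold $M$ through the iteration
\begin{equation}\label{method}
x^{k+1}=\exp_{x^k}(-\alpha_kg^k),\qquad g^k\in\partial f(x^k),
\end{equation}
where $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Its Euclidean theory contains two kinds of statements. A bounded sequence approaches the solution set $S$; see Shepilov \cite{Shepilov} for the normalized method. If also $\sum\alpha_k^2<\infty$, the sequence converges to one point of $S$; see \cite{AIS,AW,Shepilov}. The second statement leaves out $\alpha_k=1/\sqrt k$, the usual choice in complexity analysis.

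Convergence with square-summable steps was proved by Ferreira and Oliveira \cite{FO} in nonnegative curvature, and by Wang \cite{Wang} and Ferreira, Louzeiro and Prudente \cite{FLP} in curvature bounded below. The effect of curvature on the complexity of reaching small function values is studied in \cite{Cris,CB,ZS}. For nonconvex functions on $\R^n$, the oscillations of the method and examples of nonconvergence are treated in \cite{BPR,RZ}.

Our starting point is the paper of Bento, Cruz Neto, Lopes and Melo \cite{BCLM}, who ask how much of the Euclidean theory survives under negative curvature when square summability is dropped. For bounded sequences of the normalized method they prove $d(x^k,S)\to0$. Their abstract speaks of convergence to a minimizer in this case, but their proofs reach that conclusion only for square-summable steps or when $S$ has interior points. It remains to decide which step-sizes force a bounded sequence to converge, and whether curvature affects the answer.

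We settle this on the logarithmic scale around $1/\sqrt k$. Suppose that
\begin{equation}\label{steps}
c_1\le \alpha_k\sqrt k\,(\ln k)^{\beta}\le c_2,\qquad k\ge2,
\end{equation}
with $c_1,c_2>0$. These steps are square-summable exactly when $\beta>1/2$. For $n\ge2$ put
\[
p=1+\frac12\Big\lfloor\frac{(n-1)^2}{4}\Big\rfloor,\qquad \beta_n=\frac12-\frac1{4p},
\]
so that $\beta_2=1/4$, $\beta_3=1/3$, $\beta_4=3/8$ and $\beta_5=5/12$. We prove the following.
\begin{enumerate}
\item[a.] If $\beta>\beta_n$, every bounded sequence \eqref{method} on a real-analytic Hadamard $n$-manifold converges to a minimizer (Theorem \ref{thm:main}). Only convexity is required of $f$. The manifolds covered include all symmetric spaces of noncompact type and the cones of positive definite matrices.
\item[b.] If $0\le\beta\le\beta_n$, there is a bounded nonconvergent sequence \eqref{method} in $\mathbb H^n$ (Theorem \ref{thm:sharp}). The objective is Lipschitz, has compact solution set, and is differentiable at every iterate.
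\end{enumerate}
In flat space our estimates give convergence already for $\beta>\frac12-\frac1{2p}$. Hence there are step-sizes under which bounded sequences always converge in $\R^n$ but not in $\mathbb H^n$.

The proof of (a) controls the sums of $\alpha_k^2|g^k|^2-2\alpha_k(f(x^k)-f^*)$, whose negative part the quasi-Fej\'er argument discards. A large sum over a dyadic block of iterations means that its subgradients stick out beyond all later ones, and in finite dimension this cannot happen often. To compare subgradients at different points, we transport them in norms adapted to the sublevel sets, which may be arbitrarily thin. This is the only place where analyticity is used. Finally, curvature turns a normalized sum of size $\delta$ into a drift proportional to $\sqrt\delta$, which accounts for $4p$ in place of $2p$.

Section \ref{sec:pre} develops the geometric and combinatorial tools. Section \ref{sec:method} proves the two theorems, and Section \ref{sec:con} lists what remains open.

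\section{Preliminaries}\label{sec:pre}

Let $M$ be a real-analytic Hadamard manifold of dimension $n\ge2$, write $\log_x=\exp_x^{-1}$, and fix a closed ball $\B\subset M$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such factors.

The curvature is bounded below on $\B$. Hessian comparison therefore gives, for $x$, $y$ and $x'=\exp_xv$ in $\B$,
\begin{equation}\label{cos}
d^2(x',y)\le d^2(x,y)-2\ip{v}{\log_xy}+(1+C_0R^2)|v|^2,
\end{equation}
where $R=\max\{d(x,y),d(x',y)\}$; compare \cite{ZS}. Put $\zeta=1+C_0(\diam\B)^2$.

Let $A_{xq}:T_xM\to T_qM$ be the differential of $\log_q$ at $x$. For $x,q\in\B$,
\begin{equation}\label{A}
A_{xq}^{\mathsf T}=A_{qx},\qquad e^{-Cd^2(x,q)}|g|\le|A_{xq}g|\le|g|.
\end{equation}
The identity is the symmetry of the mixed second derivative of $d^2/2$, and the inequalities follow from Rauch's theorem.

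The next lemma is a Bernstein inequality for analytic families, of the kind studied in \cite{FN}.

\begin{lemma}\label{lem:bern}
For $x,q,y\in\B$ and $g\in T_xM$, let $\phi(s)=\ip{g}{\log_x\exp_q(s\log_qy)}$. Then
$\max_{[0,1]}(|\phi'|+|\phi''|)\le C\max_{[0,1]}|\phi|$, with $C$ depending only on $\B$.
\end{lemma}
\begin{proof}
We may take $|g|\le1$. The function $\phi$ is analytic in $(x,g,q,y,s)$, and rings of analytic germs are Noetherian. So near each point some derivative $\partial_s^N\phi$ is a combination of the lower ones with analytic coefficients. By differentiation, the same holds for all larger $N$. Compactness gives one $N\ge3$ with $|\phi^{(N)}|\le C\sum_{l<N}|\phi^{(l)}|$ on $[0,1]$ for all the parameters. Now apply the interpolation inequalities $\|\phi^{(l)}\|_\infty\le\varepsilon\|\phi^{(N)}\|_\infty+C_\varepsilon\|\phi\|_\infty$, $l<N$.
\end{proof}

\subsection{Convex Analysis}\label{sec:convex}

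In this subsection $f:M\to\R$ is convex and $1$-Lipschitz near $\B$, its minimum is $0$, and $\B$ contains the unit ball around a minimizer. For $q\in\B$, $t>0$ and $\gamma\in T_qM$ define
\[
\mu_{q,t}(\gamma)=\max_{y\in\B}\frac{\ip{\gamma}{\log_qy}}{f(y)+t},\qquad
\|\gamma\|_{q,t}=\max\{\mu_{q,t}(\gamma),\mu_{q,t}(-\gamma)\}.
\]
Both are nonnegative and nonincreasing in $t$, and $\mu_{x,t}(g)\le1$ for $g\in\partial f(x)$. For $t\le1$,
\begin{equation}\label{size}
c|\gamma|\le\|\gamma\|_{q,t}\le C|\gamma|/t,
\end{equation}
where the lower bound comes from the points $y$ within distance $t$ of the minimizer. If $\E$ denotes a finite sum with nonnegative weights, then
\begin{equation}\label{avg}
\E\|\gamma\|_{q,t}\le2n\,\E\mu_{q,t}(\gamma)+n\|\E\gamma\|_{q,t}.
\end{equation}
Indeed, choose $e_1,\dots,e_n$ of largest absolute determinant among the vectors $\log_qy/(f(y)+t)$. By Cramer's rule,
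$\|\gamma\|_{q,t}\le\sum_l|\ip\gamma{e_l}|\le\sum_l(2\mu_{q,t}(\gamma)-\ip\gamma{e_l})$.

\begin{lemma}[Transport]\label{lem:transport}
Let $x,q\in\B$, $g\in T_xM$, $\gamma=A_{xq}g$ and $0<s\le1$.
\begin{enumerate}
\item[(i)] If $f(q)+t'\le s^2t$, then $\mu_{q,t}(\gamma)\le\mu_{x,t'}(g)+Cs\|g\|_{x,t'}$.
\item[(ii)] If $f(x),f(q)\le t$, then $\|\gamma\|_{q,t}\asymp\|g\|_{x,t}$.
\item[(iii)] If $f(x),f(q)\le t$ and $g\in\partial f(x)$, then
\[
\mu_{q,t}(\gamma)\le1+s^{-1}\big(1-\ip g{\log_xq}/t\big)+Cs\|\gamma\|_{q,t}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $y\in\B$ and take $\phi$ from Lemma \ref{lem:bern}. By \eqref{A}, $\phi'(0)=\ip\gamma{\log_qy}$. By convexity, for $\sigma\in[0,1]$,
\[
\pm\phi(\sigma)\le\mu_{x,t'}(\pm g)\,(f(q)+\sigma f(y)+t').
\]
Lemma \ref{lem:bern} and Taylor's formula give
\begin{equation}\label{taylor}
\phi'(0)\le\frac{\phi(s)-\phi(0)}s+Cs\|g\|_{x,t'}(f(q)+f(y)+t').
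\end{equation}
In case (i) the quotient is at most $\mu_{x,t'}(g)f(y)+2st\|g\|_{x,t'}$, and (i) follows.

For (ii), take $t'=t$ and $s=1$ to get $\|\gamma\|_{q,t}\le C\|g\|_{x,t}$. The same bound holds for $A_{qx}$. Thus $A_{qx}A_{xq}$ is a bounded operator for $\|\cdot\|_{x,t}$. Its determinant is bounded away from zero by \eqref{A}, so its inverse is bounded too. This gives the reverse inequality.

For (iii), insert $\phi(s)\le t+sf(y)$ in \eqref{taylor} with $t'=t$, note that $\phi(0)\le t$, and use (ii).
\end{proof}

\subsection{Almost self-contracted sequences}

A sequence is \emph{self-contracted} if $d(z_{i'},z_m)\le d(z_i,z_m)$ whenever $i\le i'\le m$. In $\R^n$ its length is at most $\ell_n$ times its diameter, where $\ell_n$ is an integer depending only on $n$. This is proved in \cite{DDDL}, following \cite{MP}. We need a version with errors.

\begin{lemma}\label{lem:sc}
Let $z_0,\dots,z_N\in\B$ and $a_i,b_i\ge0$ satisfy
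\[
d^2(z_{i+1},z_m)\le d^2(z_i,z_m)+a_i\diam\{z_i,\dots,z_m\}+b_i,\qquad i<m\le N.
\]
Put $a=\sum a_i$ and $b=\sum b_i$. For $\varepsilon>0$ and $0<r\le1$,
\[
\#\{i:d(z_i,z_{i+1})>r\}\le C_\varepsilon r^{-\varepsilon}\big((1+a)/r+b/r^2\big).
\]
\end{lemma}
\begin{proof}
Let $\mathcal N(r)$ be the least number of intervals in a partition of the sequence into pieces of diameter at most $r$. It suffices to bound $\mathcal N(r)$. Fix a large integer $\Lambda$.

There is $\eta>0$ with the following property. If $r\le\eta$, any piece of diameter at most $r$ whose internal steps have $\sum a_i\le\eta r$ and $\sum b_i\le\eta r^2$ splits into at most $4\ell_n\Lambda$ pieces of diameter at most $r/\Lambda$. Otherwise a greedy choice gives $4\ell_n\Lambda+1$ of its points with consecutive distances above $r/(2\Lambda)$. Rescale normal coordinates by $1/r$ and let $\eta\to0$. A limit is self-contracted in $\R^n$, with diameter at most $1$ and length at least $2\ell_n$, which is impossible. Cutting whenever an error sum exceeds its allowance, we obtain
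\[
\mathcal N(r/\Lambda)\le4\ell_n\Lambda\Big(\mathcal N(r)+\frac a{\eta r}+\frac b{\eta r^2}\Big),\qquad r\le\eta.
\]

On a piece with $\sum(a_i\diam\B+b_i)\le\eta^2/100$, any subsequence with consecutive distances above $\eta/2$ is $\eta/5$-separated, by the hypothesis and the triangle inequality. Hence $\mathcal N(\eta)\le C_\Lambda(1+a+b)$. Iterating, for $r=\eta\Lambda^{-h}$ we get
\[
\mathcal N(r)\le C_\Lambda(h+1)(4\ell_n)^h\big((1+a)/r+b/r^2\big).
\]
It remains to choose $\Lambda^\varepsilon>4\ell_n$.
\end{proof}

\subsection{Nested norms and a counting theorem}

A \emph{tree} on a finite ordered set $\I$ is a sequence $\cP_0=\{\I\},\cP_1,\dots,\cP_n$ of partitions into intervals, each refining the previous one. The members of $\cP_m$ are the \emph{$m$-nodes}, and the $(m+1)$-nodes inside an $m$-node are its \emph{children}. Two indices \emph{split at level $m$} if they lie in different children of one $m$-node.

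\begin{lemma}\label{lem:frames}
Let $\|\cdot\|_i$, $i\in\I$, be norms on Euclidean $\R^n$ with $\|\cdot\|_i\le2\|\cdot\|_{i'}$ for $i\le i'$, and let $0<\tau<1/2$. There is a subset of at least $c|\I|/|\ln\tau|^n$ indices with a tree on it, and for each of its indices $i$ an orthonormal basis $v_1,\dots,v_n$ and widths $w_1,\dots,w_n>0$, such that:
\begin{enumerate}
\item[(i)] the pair $(v_l,w_l)$ is constant on each $l$-node, and $\|\gamma\|_i\asymp\sum_l|\ip\gamma{v_l}|/w_l$;
\item[(ii)] if $i<i'$ split at level $m$, then $\|\gamma\|_i\le\tau\|\gamma\|_{i'}$ for $\gamma\perp v_1,\dots,v_m$.
\end{enumerate}
The constants depend only on $n$.
\end{lemma}
\begin{proof}
By John's theorem, $\|\gamma\|_i\asymp|Q_i\gamma|$ with $Q_i$ positive definite. Let its eigenvalues be $\sigma_1(i)\le\dots\le\sigma_n(i)$, and fix a large constant $R$. Cut $\I$ into intervals, starting a new one as soon as every $\sigma_l$ exceeds $R$ times its value at the start of the current one.

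For consecutive starting points $i<i'$, write $Q_iQ_{i'}^{-1}$ in the two eigenbases. This matrix is bounded, and its $(l,l')$ entry is at most $\sigma_l(i)/\sigma_{l'}(i')\le1/R$ in absolute value when $l\le l'$. It is therefore within $O(1/R)$ of a strictly triangular matrix. For large $R$, a product of $n$ such matrices has norm at most $1/2$. Number the intervals, and keep the most populous residue class modulo a suitable integer of size $O(|\ln\tau|)$. The intervals kept are the $1$-nodes, and (ii) holds at level $0$.

A $1$-node with ends $i_0\le i_1$ has $\sigma_l(i_1)\le R\sigma_l(i_0)$ for some $l$. Choose a unit vector $v_1$ lying in the span of the first $l$ eigenvectors of $Q_{i_1}$ and in the span of the last $n-l+1$ eigenvectors of $Q_{i_0}$. Put $w_1=1/\sigma_l(i_0)$. Throughout the node, $\|v_1\|_i\le C/w_1$ and $|\ip\gamma{v_1}|\le Cw_1\|\gamma\|_i$. Hence
\[
\|\gamma\|_i\asymp|\ip\gamma{v_1}|/w_1+\|\gamma-\ip\gamma{v_1}v_1\|_i .
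\]
Repeat the construction on $v_1^\perp$ within each node.
\end{proof}

The next lemma adapts Dudley's covering of convex surfaces \cite{Dudley} to nested cones.

\begin{lemma}\label{lem:cells}
Let $D$ be a real square matrix of rank at most $k$, indexed by a finite ordered set, and let $\Lambda\ge2$. Suppose that $|D|\le\Lambda$, that $D(i',i)\le1$ for $i\le i'$, and that $D(i,i)\ge-1$. Put $\mathcal H=(\ln\Lambda)^2\Lambda^{(k-2)_+/2}$. The indices can be partitioned into cells such that:
\begin{enumerate}
\item[(i)] $|D|\le C$ on pairs from one cell;
\item[(ii)] there are at most $C\Lambda\mathcal H$ cells, and at most $C\mathcal H$ if $k=1$;
\item[(iii)] a subset on all of whose pairs $D\le1$ meets at most $C\mathcal H$ cells.
\end{enumerate}
Here $C$ depends only on $k$.
\end{lemma}
\begin{proof}
Using a basis of rows of maximal volume, write $D(i',i)=\ip{g_{i'}}{x_i}$ in $\R^k$ with $|g_i|\le C$ and $|x_i|\le C\Lambda$. The indices with $|g_i|\le1/\Lambda$ form one cell, and the remaining ones with $|x_i|\le1$ form another. Sort the rest into $O(\ln^2\Lambda)$ classes, fixing $|g_i|$ and $|x_i|$ up to a factor $2$ and both directions up to a small constant angle.

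In a class, $|g_i||x_i|\asymp R\le C\Lambda$. If $R$ is below a large constant, the class is a cell. This always happens for $k=1$, since $|D(i,i)|\le1$. Otherwise the two directions are nearly orthogonal. After a rotation and positive rescalings,
\[
g_i=(1,*,u_i),\qquad x_i=(-b_i,1,y_i),\qquad u_i,y_i\in\R^{k-2},
\]
with bounded entries. The new matrix $D'$ equals $D/R$ up to positive factors $\asymp1$. Its diagonal is $O(1/R)$, so
\[
D'(i',i)=b_{i'}-b_i+\ip{u_{i'}}{y_i-y_{i'}}+O(1/R).
\]
Sort the points $y_i+u_i$ into $O(R^{(k-2)/2})$ cubes of side $R^{-1/2}$. In the cube with center $o$ put $h_i=b_i+\frac12|y_i-o|^2$. For two indices in this cube,
\[
D'(i',i)=h_{i'}-h_i+\tfrac12|y_i-y_{i'}|^2+O\big(R^{-1/2}|y_i-y_{i'}|+1/R\big).
\]
A cell is specified by the cube and by $\lfloor Rh_i\rfloor$, which gives (ii). Within a cell, the bound $D'(i',i)\le C/R$ for $i\le i'$ forces $|y_i-y_{i'}|^2\le C/R$, which gives (i). If $D\le1$ in both orders for two indices in one cube, then $|h_i-h_{i'}|\le C/R$, which gives (iii).
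\end{proof}

The exponent $p$ enters through the following theorem.

\begin{theorem}\label{thm:count}
Consider a tree on $\I$ whose $n$-nodes are singletons, a set $\mathcal A\subset\{0,\dots,n-1\}$, an integer $Q\ge1$ and $0<\delta\le1$. Given $G^\nu_l(i),X^\nu_l(i)\in[-1,1]$ for $1\le\nu\le Q$ and $0\le l<n$, put
\[
B^\nu_m(i',i)=\sum_{l=0}^mG^\nu_l(i')X^\nu_l(i).
\]
For $m\notin\mathcal A$, assume that each $m$-node has at most $Q$ children. For $m\in\mathcal A$, assume that
\begin{equation}\label{hyp}
B^\nu_m(i',i)\le\delta\ \text{ if $i<i'$ split at level $m$},\qquad \sum_\nu B_m^\nu(i,i)\ge2Q\delta\ \text{ for all $i$}.
\end{equation}
Then $|\I|\le C_{n,Q,\varepsilon}\,\delta^{-p-\varepsilon}$ for every $\varepsilon>0$.
\end{theorem}
\begin{proof}
Fix a large $\Lambda$; the symbol $o(1)$ refers to $\Lambda\to\infty$. We proceed in rounds, discarding indices and deactivating levels. After round $h$ we have, for each $\nu$ and each active level $m$, a partition of the surviving indices into \emph{$m$-cells}. It refines $\cP_m$ and the partitions for the same $\nu$ at lower active levels, and $|B_m^\nu|\le K_m\Lambda^{-h}$ on each cell. Here $n\le K_0\ll K_1\ll\cdots$ depend only on $n$ and $Q$. Let $N_m$ bound the number of $m$-cells in an $m$-node. Initially the active set is $\mathcal A$, the cells are the nodes, and $N_m=1$.

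Suppose that $\eta=\Lambda^{-h-1}\ge\delta$. In the next round we treat the active levels $m$ in increasing order. Let $m'$ be the last level already treated that stayed active. If there is none, put $m'=-1$, $B^\nu_{-1}=0$, $K_{-1}=0$ and $H_{-1}=1$. Let $H_{m'}$ bound the number of new $m'$-cells that meet the intersection of an old $m'$-cell with an $(m'+1)$-node. The new $m'$-cells then cut each old $m$-cell into at most $H_{m'}$ \emph{pieces}.

Call a child of an $m$-node \emph{wild} if, for some $\nu$, it contains indices $i,i'$ of one piece with $B_m^\nu(i',i)\ge2\eta$. Consider the rows $B_m^\nu(i',\cdot)$ restricted to one old cell. They lie in a ball of radius $K_m\Lambda\eta$ in a space of dimension at most $n$ with the supremum norm. By \eqref{hyp}, rows that witness different wild children are $\eta$-separated. So an $m$-node has at most $C_\Lambda N_m$ wild children. If the wild children contain at least half of all surviving indices, keep only those indices, deactivate $m$, and freeze $N_m$.

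Otherwise discard the wild children. On each piece, $D=B_m^\nu-B_{m'}^\nu$ has rank at most $k=m-m'$, and $|D|\le C\Lambda\eta$. Moreover $D(i',i)\le(2+K_{m'})\eta$ if $i\le i'$ or if $i,i'$ lie in one child. The second part of \eqref{hyp} gives $D(i,i)\ge-(2Q+K_{m'})\eta$. Lemma \ref{lem:cells}, applied to $D/((2Q+K_{m'})\eta)$, produces the new $m$-cells. We may take
\[
H_m=H_{m'}\Lambda^{(k-2)_+/2+o(1)},
\]
and $N_m$ is multiplied by at most $\Lambda H_m$, or by at most $H_m$ if $k=1$.

Suppose that $s$ levels stay active in this round, with gaps $k_1,\dots,k_s$. Let $u$ be the number of gaps that are at least $2$, and let $v=\sum(k_j-2)_+$. Then $s+u+v=\sum k_j\le n$, and $\prod N_m$ is multiplied by at most $\Lambda^{u+sv/2+o(1)}$. If $u=0$, then $v=0$. If $u\ge1$, then, since $s\ge u$,
\[
u+\frac{sv}2\le1+\frac{s(u+v-1)}2\le1+\frac{s(n-1-s)}2\le p.
\]

Stop when $\delta\le\Lambda^{-h}<\Lambda\delta$. At a level that is still active, every child is wild with $\delta$ in place of $\eta$, by \eqref{hyp} with $i=i'$. Thus for each $m\in\mathcal A$ an $m$-node has at most $C_\Lambda N_m$ surviving children. At least $2^{-nh}|\I|$ indices survive, so $|\I|\le C_\Lambda2^{nh}\Lambda^{(p+o(1))h}$. Taking $\Lambda$ large finishes the proof.
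\end{proof}

\section{Subgradient Method}\label{sec:method}

\subsection{Method}

Let $f:M\to\R$ be convex and let $S$ be its set of minimizers. We index the iterates from $k=2$.

\medskip
\noindent\textbf{Step 0:} Take any $x^2\in M$.\\
\textbf{Step 1:} Select any $g^k\in\partial f(x^k)$.\\
\textbf{Step 2:} Compute $x^{k+1}$ from \eqref{method}, increase $k$ by one, and repeat Step 1.
\medskip

The step-sizes satisfy \eqref{steps}. They need not be monotone and may depend on the iterates.

\subsection{Convergence analysis}

\begin{theorem}\label{thm:main}
Let $M$ be a real-analytic Hadamard manifold of dimension $n\ge2$ and let $f:M\to\R$ be convex. If \eqref{steps} holds with $\beta>\beta_n$, then every bounded sequence \eqref{method} converges to a minimizer of $f$.
\end{theorem}

Choose $\B$ to contain the $1$-neighborhood of the sequence. Rescaling $f$ and the steps, assume that $f$ is $1$-Lipschitz near $\B$. For $y\in\B$, \eqref{cos} gives
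\begin{equation}\label{basic}
d^2(x^{k+1},y)-d^2(x^k,y)\le(1+C_0R^2)\alpha_k^2|g^k|^2-2\alpha_k(f(x^k)-f(y)),
\end{equation}
where $R$ is the larger of the two distances. Summing this inequality, on a larger ball if necessary, shows that $\liminf f(x^k)\le f(y)$ for all $y\in M$. So some cluster point is a minimizer. We normalize $\min f=0$, and Section \ref{sec:convex} applies.

If $\beta>1/2$, then \eqref{basic} with this cluster point proves convergence. From now on $0<\beta\le1/2$.

A Euclidean bound of the following type, for constant steps, is due to Beretta, Cesari, Colomboni and Paudice \cite{BCCP}.

\begin{lemma}\label{lem:over}
If $\alpha_k\le t$ for $a\le k<b$, then $f(x^b)\le f(x^a)+Ct$. Moreover, $f(x^k)\le C\sqrt{\ln k/k}$ for all $k$.
\end{lemma}
\begin{proof}
Put $H=(\zeta+2)^2$ and $f_i=f(x^a)+iHt$ for $0\le i\le n+1$. Suppose that $f(x^b)>f_{n+1}+t$. Let $k_i$ be the least index with $f(x^k)>f_i$ on $[k_i,b]$. Then $a<k_i<b$ and $f(x^{k_i})\le f_i+t$. Put $u_i=\log_{x^b}x^{k_i}$ and $T_i=\sum_{k_i\le k<b}\alpha_k$. For $i<j$, summing \eqref{basic} over $[k_j,b)$ gives
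\[
|u_j|^2\le(\zeta+2)tT_j,\qquad |u_i|^2\le d^2(x^{k_j},x^{k_i})-(2H-\zeta-2)tT_j.
\]
By \eqref{cos}, $d^2(x^{k_j},x^{k_i})\le|u_i|^2-2\ip{u_i}{u_j}+\zeta|u_j|^2$. Together these imply $\ip{u_i}{u_j}<0$. But $\R^n$ does not contain $n+2$ pairwise obtuse vectors.

For the second claim, summing \eqref{basic} over $[k/2,k]$ with $y\in S\cap\B$ gives an iterate in this range of value at most $C\sqrt{\ln k/k}$. Apply the first claim from that iterate.
\end{proof}

Thus every cluster point lies in $S$, and we may assume that $S\cap\B$ has more than one point.

Let $J$ be a large power of $2$. We study the range $2^J\le k\le2^{2J}$. The notation $U\lessapprox V$ means that $U\le C_\varepsilon J^\varepsilon V$ for every $\varepsilon>0$. Put
\[
e=J^{-2\beta}\ge1/J,\qquad\tau=J^{-4},
\]
and let $L$ be a power of $2$ between $60\log_2J$ and $120\log_2J$. Define
\[
k_i=2^{J+iL},\qquad z_i=x^{k_i},\qquad q_i=z_{i+2},\qquad\rho_i=\max_{k_i\le k\le k_{i+1}}d(x^k,q_i).
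\]
For $0\le i<J/L$, the \emph{epoch} $[k_i,k_{i+1})$ consists of $L$ dyadic blocks. Let $\Delta_i\ge0$ be the largest value of
\[
\sum_{k\in I}\big(\alpha_k^2|g^k|^2-2\alpha_kf(x^k)\big)
\]
over intervals $I$, possibly empty, that lie in one of these blocks. Fix a maximizing interval $I_i$ and its block $[K_i,2K_i)$.

If $I_i$ is nonempty, its first term is nonnegative. By Lemma \ref{lem:over} there is a constant $C_1$ such that
\[
t_i:=C_1\sqrt{e/K_i}\quad\text{satisfies}\quad f(x^k)\le t_i,\quad ct_i\le\alpha_k\le t_i\qquad(k\in I_i).
\]
Put $\epsilon_i=\sup_{m\ge i+2}f(z_m)$. The same lemma and the choice of $L$ give
\begin{equation}\label{spacing}
\epsilon_i\le\tau^6t_i,\qquad t_{i+2}\le\tau^6t_i,\qquad\epsilon_i\sum_{k_i\le k<k_{i+1}}\alpha_k\le\tau.
\end{equation}
Finally, with a constant $C_2$ fixed in the next proof, put
\[
\delta_i=\max\{\Delta_i/e-C_2\rho_i^2,\ 1/J\}\le C,\qquad Y=\sum_i\rho_i^2 .
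\]

\begin{proposition}\label{prop:few}
For $1/J<\delta\le1$ we have $\#\{i:\delta_i\ge\delta\}\lessapprox(1+Y)\delta^{-p}$. Consequently $\sum_i\delta_i\lessapprox(1+Y)J^{1-1/p}$.
\end{proposition}
\begin{proof}
The second claim follows by summing over dyadic $\delta$, since there are at most $J$ epochs and $\delta\min\{J,\delta^{-p}\}\le J^{1-1/p}$. We prove the first.

\emph{Step 1: a common vector space.} Since $d(q_i,q_{i+2})\le\rho_{i+2}$, the epochs of each parity split into $O(1+Y)$ strings on which $\sum d^2(q_i,q_{i+2})\le1$. Fix a string and renumber its epochs $0,1,2,\dots$. Put
\[
P_i=A_{q_1q_0}\cdots A_{q_iq_{i-1}}:T_{q_i}M\to T_{q_0}M .
\]
By \eqref{A}, $P_i$ and $P_i^{-1}$ are bounded. On $T_{q_0}M$ define $\|\gamma\|_i=\|P_i^{-1}\gamma\|_{q_i,t_i}$. Apply Lemma \ref{lem:transport}(i) with $s=\tau$ repeatedly, to both signs of a vector. Since $(1+C\tau)^J\le2$, we get $\|\cdot\|_i\le2\|\cdot\|_{i'}$ for $i\le i'$.

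For $k\in I_i$ define
\[
\xi^k=t_i^{-1}P_i^{-\mathsf T}\log_{q_i}x^k,\quad\gamma^k=P_iA_{x^kq_i}g^k,\quad F^k=f(x^k)/t_i,\quad s^k=\alpha_k/t_i .
\]
Then $0\le F^k\le1$, $s^k\asymp1$ and $|\gamma^k|\le1$. Also $|\ip\gamma{\xi^k}|\le2\|\gamma\|_i$ for every $\gamma$. With $H=P_i^{-\mathsf T}P_i^{-1}$, Taylor's formula gives
\begin{equation}\label{dyn}
\xi^{k+1}=\xi^k-s^kH\gamma^k+O(t_i).
\end{equation}

Let $k'\in I_{i'}$ and $i<i'$. Apply Lemma \ref{lem:transport}(i), with $s=\tau$, along the chain of points and scales
\[
(x^{k'},t_{i'})\to(q_{i'},2\tau^{-2}t_{i'})\to(q_{i'-1},\tau t_{i'-1})\to\dots\to(q_i,\tau t_i).
\]
Each arrow is permitted by \eqref{spacing}. Using also part (ii) of the lemma, we find
\begin{equation}\label{gauge}
\mu_{q_i,\tau t_i}(P_i^{-1}\gamma^{k'})\le1+CJ\tau\|\gamma^{k'}\|_{i'}.
\end{equation}
In particular, for $k\in I_i$,
\begin{equation}\label{later}
\ip{\gamma^{k'}}{\xi^k}\le F^k+CJ\tau(1+\|\gamma^{k'}\|_{i'}).
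\end{equation}

\emph{Step 2: averages.} Fix $i$ with $\delta_i\ge\delta$ and write $\E U=K_i^{-1}\sum_{k\in I_i}s^kU^k$. The total mass is at most $1$, and $\Delta_i=C_1^2e\,\E[s|g|^2-2F]$. By \eqref{A}, $\ip\gamma{H\gamma}\ge|g|^2-C\rho_i^2$. So for large enough $C_2$,
\begin{equation}\label{defect}
\E\big[\tfrac12s\ip\gamma{H\gamma}-F\big]\ge c\delta.
\end{equation}
Summing \eqref{dyn} gives $|\E\gamma|\le C/(K_it_i)+Ct_i\le CJt_i$. By \eqref{size}, $\|\E\gamma\|_i\le CJ$, and $\|\E\gamma\|_{i^*}\le1$ for $i^*<i$. Summing \eqref{cos} gives $\E[-\ip g{\log_xq_i}/t_i]\le CJ$. We conclude that
\begin{equation}\label{moments}
\E\|\gamma\|_i\le CJ,\qquad\E\|\gamma\|_{i^*}\le C\quad(i^*<i).
\end{equation}
For the first bound, combine \eqref{avg} with Lemma \ref{lem:transport}(iii), taking the parameter there to be a small constant so that the last term is absorbed. The second bound then follows from \eqref{avg} and \eqref{gauge}.

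\emph{Step 3: frames.} Apply Lemma \ref{lem:frames} to the epochs with $\delta_i\ge\delta$, at the cost of a power of $\ln J$. Write $\gamma_l,\xi_l$ for coordinates in the basis attached to $i$. Then $w_l\le C$ and $|\xi_l|\le C/w_l$. If $i$ is not first in its $m$-node, comparison with an earlier index of the node, using \eqref{size} and \eqref{moments}, gives
\begin{equation}\label{stable}
t_i/w_l\le C\tau^6,\qquad\E|\gamma_l|\le Cw_l\qquad(l\le m).
\end{equation}
For $m=n$ this would imply $\|\gamma\|_i\le C\tau^6|\gamma|/t_i$ for all $\gamma$. That is impossible, because some point of $S\cap\B$ is at distance at least $c$ from $q_i$. So the $n$-nodes are singletons.

Put $w_0=1$. Call $i$ \emph{regular at level $m<n$} if it is not first in its $m$-node and
\[
w_{l'}/w_l\notin[\tau,1/\tau]\qquad(0\le l\le m<l').
\]
Arrange $w_{m+1},\dots,w_n$ by size. By Lemma \ref{lem:frames} and the min-max principle, each of these numbers is multiplied by at most $C\tau$ on passing from one child of an $m$-node to the next, while $w_0,\dots,w_m$ stay fixed. Hence only $O(1)$ children of each $m$-node contain an index that is irregular at level $m$. At the cost of a factor $2^n$, assume that all indices have the same set $\mathcal A$ of regular levels.

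\emph{Step 4: a partial energy identity.} We claim that, for $m\in\mathcal A$,
\begin{equation}\label{partial}
\E\sum_{l=1}^m\gamma_l\xi_l=\tfrac12\E\big[s\ip\gamma{H\gamma}\big]+O(J\tau).
\end{equation}
List $1,\dots,n$ by decreasing width. The first entry is at most $m$. Otherwise all widths are below $\tau$, so $\E|\gamma|\le CJ\tau$, contrary to \eqref{defect}. Split the list into maximal runs of entries $\le m$ and of entries $>m$. Let $U$ be an initial segment that ends with a complete run, no later than the last run of entries $\le m$. For $l\in U$ and $l'\notin U$, regularity and \eqref{stable} give $w_{l'}\le\tau w_l\le C\tau$ and $t_i/w_l\le C\tau^6$.

Let $H_U$ be the corresponding principal submatrix of $H$, and put $W=\frac12\ip{\xi_U}{H_U^{-1}\xi_U}$. By \eqref{dyn}, the increment of $W$ in one step is
\[
-s\ip{\gamma_U}{\xi_U}+\tfrac12s^2\ip\gamma{H\gamma}+O\big((1+|\xi_U|)(|\gamma_{U^c}|+t_i)\big).
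\]
Sum over $I_i$ and divide by $K_i$. The errors contribute $O(J\tau)$ by \eqref{moments}. So do the boundary terms, since $t_i|\xi_U|\le C\tau^6$ and $K_it_i^2\ge c/J$. Thus $\E\ip{\gamma_U}{\xi_U}$ equals the right side of \eqref{partial}. The indicator of $\{1,\dots,m\}$ is an alternating sum of indicators of such sets $U$, with one more plus sign than minus signs. This proves \eqref{partial}.

\emph{Step 5: counting.} By Carath\'eodory's theorem, there are $2n+2$ indices $k_\nu\in I_i$ and weights $\pi_\nu\ge0$ that reproduce $\E$ on the functions $1$, $F$, $|\gamma_l|$ and $\gamma_l\xi_l$. Put
\[
G^\nu_0(i)=-\pi_\nu,\quad X_0^\nu(i)=F^{k_\nu},\quad G_l^\nu(i)=\pi_\nu\gamma_l^{k_\nu}/w_l,\quad X_l^\nu(i)=w_l\xi_l^{k_\nu}
\]
for $1\le l\le\max\mathcal A$, and let all other entries be zero. These numbers are bounded, by \eqref{stable}.

Let $m\in\mathcal A$. By \eqref{defect} and \eqref{partial}, $\sum_\nu B_m^\nu(i,i)\ge c\delta$. If $i<i'$ split at level $m$, Lemma \ref{lem:frames} shows that the component of $\gamma^{k'}$ orthogonal to $v_1,\dots,v_m$ contributes $O(\tau\|\gamma^{k'}\|_{i'})$ to $\ip{\gamma^{k'}}{\xi^k}$. Hence \eqref{later} and \eqref{moments} give $B_m^\nu(i',i)\le CJ^2\tau\le C\delta/J$. After division by a constant, Theorem \ref{thm:count} applies with a constant multiple of $\delta$. The string therefore has $\lessapprox\delta^{-p}$ epochs with $\delta_i\ge\delta$.
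\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Return to the original numbering of the epochs. Put $\lambda=CLe\le1$, with $C$ large, and $b_i=\lambda(\delta_i+\rho_i^2)$. Let $y\in\B$ satisfy $f(y)\le\epsilon_i$. Summing \eqref{basic} block by block and using \eqref{spacing}, we obtain
\begin{equation}\label{near}
d^2(x^k,y)-d^2(z_i,y)\le b_i+\lambda d^2(q_i,y),\qquad k_i\le k\le k_{i+1}.
\end{equation}

The last term is too large for distant $y$, so we improve it by extrapolation. Put $r^2=\delta_i+\rho_i^2/\lambda$ and $D=d(q_i,y)$. Let $y_s$, $0\le s\le D$, be the unit-speed geodesic from $q_i$ to $y$, and put $h(s)=d^2(z_{i+1},y_s)-d^2(z_i,y_s)$. By convexity, \eqref{near} applies to every $y_s$. The smooth function $z\mapsto\partial_s^2d^2(z,y_s)-2$ is nonnegative and vanishes at $q_i$. Hence $|h''|\le C\rho_i^2\le C\lambda r^2$.

If $D>r$, then $|h(0)|\le\lambda r^2$ and $h(r)\le2\lambda r^2$ imply $h(D)\le C\lambda rD$. If $D\le r$, use \eqref{near} directly. In both cases,
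\begin{equation}\label{fejer}
d^2(z_{i+1},y)\le d^2(z_i,y)+a_i\,d(q_i,y)+b_i,\qquad a_i=C\big(\lambda\sqrt{\delta_i}+\sqrt\lambda\,\rho_i\big).
\end{equation}

Put $a=\sum a_i$, $b=\sum b_i$ and $d_i=d(z_i,z_{i+1})$. Taking $y=z_m$ with $m\ge i+2$ verifies the hypothesis of Lemma \ref{lem:sc}; the case $m=i+1$ is trivial. Sum its conclusion over dyadic scales between $1/J$ and $1$, remembering that there are at most $J$ epochs. This gives
\[
\sum d_i^2\lessapprox1+a+b,\qquad\sum d_i\lessapprox1+a+\sqrt{Jb}.
\]
By \eqref{near} with $y=q_i$, we have $\rho_i^2\le(d_i+d_{i+1})^2+b_i$. So the same two bounds hold for $Y=\sum\rho_i^2$ and for $\sum\rho_i$.

Since $\lambda\sum\sqrt{\delta_i}\le\sqrt{\lambda Jb}$, it follows that $a\lessapprox\sqrt\lambda(1+a+\sqrt{Jb})$. As $\sqrt\lambda\lessapprox J^{-\beta}$, the term with $a$ can be absorbed. Together with Proposition \ref{prop:few}, this gives
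\[
a\lessapprox J^{-\beta}+\sqrt{\lambda Jb},\qquad b\lessapprox(1+Y)J^{1-1/p-2\beta}.
\]
Put $\sigma=2\beta-1+\frac1{2p}=2(\beta-\beta_n)$, so that $0<\sigma\le\beta$. We have shown that $a+b\lessapprox(1+Y)J^{-\sigma}$. Since $Y\lessapprox1+a+b$, we get $Y\lessapprox1$ and then $a+b\le CJ^{-\sigma/2}$.

This bound is summable as $J$ runs over the powers of $2$. By \eqref{fejer}, the endpoints of all the epochs form a sequence whose squared distance to any $y\in S\cap\B$ has summable increases. One such point $x^*$ is a cluster point of that sequence, so the endpoints converge to $x^*$. Inside an epoch, \eqref{basic} gives $d^2(x^k,x^*)\le d^2(z_i,x^*)+C\lambda$, and $\lambda\to0$. Hence $x^k\to x^*$.
\end{proof}

\begin{remark}
(i) Boundedness is automatic if the curvature is at least $-\kappa^2$, the set $S$ is nonempty and bounded, and the $g^k$ are bounded. Indeed, fix $y\in S$. Far from $y$ we have $f-f^*\ge c\,d(\cdot,y)$, and \eqref{basic} holds globally with $1+\kappa R$ in place of $1+C_0R^2$. So small steps taken far from $y$ decrease the distance to $y$.

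(ii) The normalized method of \cite{BCLM} has $\alpha_k=\lambda_k/|g^k|$. If $\lambda_k$ satisfies \eqref{steps}, the theorem applies to it whenever $\inf|g^k|>0$, as happens outside a set of weak sharp minima. It always applies to the normalization $\alpha_k=\lambda_k/\max\{1,|g^k|\}$ of \cite{AIS}.

(iii) In $\R^n$ we have $A_{xq}=I$ and may take $C_0=C_2=0$. The factor $1+Y$ then disappears from Proposition \ref{prop:few}, and by \eqref{basic} the total error over the range is at most $L\sum\Delta_i\lessapprox J^{1-1/p-2\beta}$. So bounded Euclidean sequences converge for all $\beta>\frac12-\frac1{2p}$.
\end{remark}

\subsection{Sharpness in hyperbolic space}

\begin{theorem}\label{thm:sharp}
Let $n\ge2$, $0\le\beta\le\beta_n$ and $\alpha_k=k^{-1/2}(\ln k)^{-\beta}$. There are a Lipschitz convex function $f$ on $\mathbb H^n$ with nonempty compact solution set and a bounded sequence \eqref{method} that does not converge. No iterate is a minimizer, $f$ is differentiable at every iterate, and $|g^k|\to1$.
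\end{theorem}

The last property shows that the same sequence is generated by the normalized method, with $\lambda_k/\alpha_k\to1$.

Use coordinates $(Y,z)\in\R^{n-1}\times\R$ for the point
\[
\big(\sqrt{1+|Y|^2}\cosh z,\ \sqrt{1+|Y|^2}\sinh z,\ Y\big)
\]
of the hyperboloid. The \emph{axis} $Y=0$ is a geodesic. We have $|dz|\le1$ and $|\Hess z|\le1$, and every linear function $\ell$ of $Y$ satisfies
\begin{equation}\label{hess}
\Hess\ell=\ell\,\ip\cdot\cdot .
\end{equation}
So $(\ell-h)_+$ is convex on $\mathbb H^n$ for $h\ge0$. Taking suprema, so is every nonnegative Euclidean convex function of $Y$ that vanishes at $0$.

A step of size $\alpha$ against the vector $g$ dual to $\ip v{dY}+v_0\,dz$ gives
\begin{equation}\label{hstep}
Y^+=\cosh(\alpha|g|)Y-\frac{\sinh(\alpha|g|)}{|g|}\big(v+\ip vYY\big),\qquad z^+=z-\chi_0\alpha v_0 .
\end{equation}
By Clairaut's relation, $\chi_0$ is the mean of $(1+|Y|^2)^{-1}$ along the step.

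It suffices to construct a convex $f_0\ge0$ that vanishes on the axis, together with a suitable sequence for $k\ge k_0$ at whose points $f_0>0$. Indeed, let an open ball $B(o,R)$ centered on the axis contain this sequence. For large $K$, put $f=\max\{f_0,K(d(\cdot,o)-R)\}$ on $B(o,R+1)$ and $f=K(d(\cdot,o)-R)$ outside. Then $f$ is convex and Lipschitz, with compact solution set. For $k<k_0$, working backwards, let $x^k$ maximize $\alpha_kf-\frac12d^2(\cdot,x^{k+1})$. A smooth function touches $f$ from above at $x^k$, so $f$ is differentiable there and \eqref{method} holds. If $x^k$ were a minimizer, then $x^{k+1}=x^k$ would be one too.

\begin{proof}[Proof for $n=2$]
Write $y=Y$ and put
\[
u=\ln\frac1{|y|},\qquad\theta=\frac1{\sqrt u\,\ln u},\qquad\Theta=\sin(\ln\ln u),
\]
\[
f_0=|y|\Big(1+\frac1{\ln u}-\frac\theta4\cos(z-\Theta)\Big).
\]
As $y\downarrow0$, uniformly in $z$, we have $\partial_yf_0\to1$, $\partial_y^2f_0\sim\theta^2/y$ and $|\partial_y\partial_zf_0|\le\theta/2$, while $\partial_zf_0$ and $\partial_z^2f_0$ are $O(\theta y)$. By \eqref{hess},
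\[
\Hess f_0\ge(1-o(1))\big(\theta^2dy^2/y+y\ip\cdot\cdot\big)-\theta|dy||dz|\ge0 .
\]
Since $f_0$ is even in $y$, nonnegative, and zero on the axis, it is convex on a thin strip $|y|<3y_0$. Replace it there by $\max\{f_0,6(|y|-y_0)\}$, and extend by $6(|y|-y_0)$.

By \eqref{hstep}, for small $y_0$ and large $k$, a step from the region $0<|y|<y_0$, $|z|<2$ changes $y$ by $-c_k\alpha_k\operatorname{sgn}y$ with $0.9\le c_k\le1.1$. It moves $z$ by $O(\alpha_k)$ in the direction of $\Theta\in[-1,1]$. So the sequence stays in this region unless it hits the axis. On each half of the region the step maps are analytic, and their Jacobians tend to $-\infty$ at the axis. Preimages of null sets are therefore null, and almost every choice of $x^{k_0}$ avoids the axis forever. Fix such a choice.

Eventually $|y^k|\le2\alpha_k$, and $|y^k|+|y^{k+1}|\ge\alpha_k/2$. Steps with $|y^k|\le\alpha_k^2$ move $z$ by a summable amount. At the other steps, $u\asymp\ln k$ and $\Theta=\sin(\ln\ln\ln k)+o(1)$.

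Suppose that $z^k\to z^*\ge0$; the case $z^*<0$ is symmetric. Consider the ranges of $k$ on which $\ln\ln\ln k$ is within $1/10$ of a point of $-\pi/2+2\pi\mathbb Z$. There $\sin(z^k-\Theta)\ge c$ at the steps of the second kind. Since $\beta\le1/4$, over each late range $z$ decreases by at least
\[
c\sum\frac1{k\ln k\ln\ln k}-o(1)\ge c'>0 .
\]
This contradicts convergence.
\end{proof}

\begin{proof}[Proof for $n\ge3$]
Put $r=\lfloor(n-1)/2\rfloor$ and $d=n-r\ge2$, so that $r(d-1)/2=p-1$. Write $Y=(y,w)\in\R^d\times\R^{r-1}$. The sequence will make short excursions from $y\approx0$ in directions that run through an $r$-digit counter. The variables $w$ allow the directions to be reused, and the last digit drives $z$.

Put $\Gamma=7r$, $T_r=0$ and $T_{i-1}=2\Gamma T_i+12$. Choose, in this order, a large multiple $\Lambda$ of $2r$, a small $\varepsilon>0$, and a large integer $\nu_0$. Terms $o(1)$ are uniformly small when $\nu_0$ is large.

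\emph{Step 1: the pieces.} For $\nu\ge\nu_0$ put
\[
\delta_\nu=\frac1{\nu\ln^2\nu},\qquad\varrho_\nu=1+\sum_{\nu'\ge\nu}\delta_{\nu'},\qquad N_\nu=\lfloor c\,\delta_\nu^{-(d-1)/2}\rfloor .
\]
Fix $2r$ disjoint closed caps in the open positive orthant of the unit sphere of $\R^d$. For $1\le i\le r$ choose an ordered set $U_{\nu,i}$ of $N_\nu$ points at mutual distance at least $2\sqrt{\delta_\nu}$. Place it in a cap reserved for $i$ and the parity of $\nu$.

List the words $(\nu,u_1,\dots,u_r)$ with $u_i\in U_{\nu,i}$ lexicographically. Assign them in turn to the \emph{blocks} $\Lambda^{2j}\le k<\Lambda^{2j+2}$, $j\ge\nu_0$. We call $\nu$ the \emph{layer} of the block. Put
\[
t_j=\alpha_{\Lambda^{2j+2}},\qquad h_j=\varepsilon\delta_\nu t_j .
\]
Then $t_j\le\alpha_k\le2\Lambda t_j$ in block $j$, and $h_{j-1}/h_j=\Lambda(1+o(1))$.

An \emph{$i$-stage} $\pi$ is a maximal run of blocks with the same $(\nu,u_1,\dots,u_i)$. Let $h_\pi$ be the value of $h_j$ in its last block. For $1\le i<r$, let $b_i=2^{-\nu_0-m}$ during the $i$-stage numbered $m=0,1,\dots$, so that $2^{-j}\le b_i\le2^{-\nu}$. With $b_0=b_r=0$, attach to each $i$-stage the linear function
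\[
\ell_\pi=\varrho_\nu\ip{u_i}y+b_{i-1}w_{i-1}-\Gamma b_iw_i .
\]
For $i<r$ put $f_\pi=\max\{0,\ell_\pi-h_\pi\}$. For $i=r$ the stage is one block, and we put
\[
f_\pi=\max\{0,\ (1-\kappa)\ell_\pi-h_\pi,\ \ell_\pi-3h_\pi+h_\pi\omega_\pi(z)\},
\]
\[
\kappa=8\varepsilon\delta_\nu,\qquad\omega_\pi(z)=\varsigma_\pi\sin\frac{z-z_\pi}{2\sqrt\kappa}.
\]
The numbers $z_\pi$ and $\varsigma_\pi\in[-1,1]$ will be chosen in Step 3; the estimates before it hold for all choices. The third expression attains the maximum only where $\ell_\pi\ge h_\pi/\kappa$. Its Hessian is positive there by \eqref{hess}, since $|\Hess\omega_\pi|<1/\kappa$. Thus every $f_\pi$ is convex, and $f_\pi\le(\ell_\pi-h_\pi)_+$. This is where negative curvature is used.

Let $F=\sup_\pi f_\pi$. Fix a smooth convex $H$ with $H(t)=0$ for $t\le1/4$ and $H(t)=t-1/2$ for $t\ge1$, and put
\[
\psi(w)=\sum_{i<r}\ \sum_{i\text{-stages }\pi}h_\pi H\big(b_i(\pi)w_i/h_\pi\big).
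\]
If $y\le0\le w$ coordinatewise, then $F\le\psi$. Indeed, the pieces of $1$-stages vanish there, and the piece of any other $i$-stage is bounded by the term of the $(i-1)$-stage containing it.

\emph{Step 2: which piece is active.} In block $j$ put $s_i=b_iw_i/h_j$ and $s_0=s_r=0$. Assume that
\begin{equation}\label{inv}
T_i-1\le s_i\le2\Lambda(T_i+1),\qquad1\le i<r .
\end{equation}
The terms of $\psi$ from current and future stages are then locally affine. Those that ended at least two blocks earlier vanish locally, because $\Lambda$ is large. Hence $\psi$ is smooth nearby, and
\begin{equation}\label{psi}
b_i\le\partial_i\psi\le4b_i,\qquad\psi\le C_\Lambda h_j,\qquad\alpha_k|D^2\psi|=o(1).
\end{equation}

Let $\pi$ be the current $i$-stage. Suppose also that $s_i\le T_i$ and that $y=|y|u_i$ with $t_j/2\le|y|\le5\Lambda t_j$. We claim that near this point $F$ equals the last expression in the definition of $f_\pi$, and that $F>\psi$.

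That expression is at least $\varrho_\nu|y|+(s_{i-1}-\Gamma T_i-4)h_j$, which exceeds $\psi$ for small $\varepsilon$. If $i=r$, it exceeds the second expression because $\kappa\ell_\pi\ge4h_j$.

A stage $\pi'$ that ended $m$ blocks earlier has coefficients $b$ at most $2^m$ times the current ones, and $h_{\pi'}\ge(\Lambda/2)^mh_j$. So for every stage $\pi'$, the $w$-part of $\ell_{\pi'}$ minus $h_{\pi'}$ is at most $C_\Lambda h_j$, with $C_\Lambda$ independent of $\varepsilon$. There are three cases for $\pi'\ne\pi$.
\begin{itemize}
\item It belongs to a layer $\le\nu-2$, or it is an earlier stage with the same layer and direction. Then $m\ge N_\nu/2$, and $f_{\pi'}=0$ at our point.
\item It is a later stage with the same layer and direction. Then $i\ge2$, and $b_{i-1}$ has been halved at least once. So $\ell_{\pi'}\le\varrho_\nu|y|+s_{i-1}h_j/2$, which loses by at least $h_j$.
\item In all other cases the $y$-part of $\ell_{\pi'}$ is at most $(\varrho_\nu-\delta_\nu)|y|$. The deficit $\delta_\nu|y|\ge h_j/(2\varepsilon)$ outweighs the other terms.
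\end{itemize}
The margins are uniform in $\pi'$ and the pieces are locally equi-Lipschitz. This proves the claim.

\emph{Step 3: a controlled sequence.} Start at $k_0=\Lambda^{2\nu_0}$ with $y=0$, $z=0$ and $s_i=T_i$. An \emph{excursion of type $i$} has two steps. The first starts at $y=0$ and uses the differential $-\ip\gamma{dy}+d\psi$, where $\gamma$ is a positive multiple of $u_i$. The second uses $dF$, which is given by Step 2. In both steps $\ip vY=O(\alpha_k)$, so \eqref{hstep} reads
\[
Y^+=(1+O(\alpha_k^2))Y-(1+O(\alpha_k^2))\alpha_kv
\]
with scalar factors. By the intermediate value theorem, we can choose $\gamma=\gamma_k$ so that the excursion ends at $y=0$. Then $|\gamma_k|=\varrho_\nu(1+O(1/k))$, so $|\gamma_k|>1$ and $|\gamma_k|\to1$.

Divide each block into rounds of $r$ excursions. The $i$-th excursion of a round has type $i$ if $s_i\le T_i$ at its start, and type $r$ otherwise.

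To check \eqref{inv}, put $\eta_i=\alpha_kb_i^2/h_j$, so that $4^{-j}\le\eta_i=o(1)$. Up to errors $o(\eta_i)$, a first step lowers $s_i$ by between $\eta_i$ and $4\eta_i$. A second step raises it by $\Gamma\eta_i$ for type $i$, lowers it by $\eta_i$ for type $i+1$, and otherwise leaves it unchanged. The losses in one round are at most $6r\eta_i<\Gamma\eta_i$. So $s_i$ falls until it reaches $T_i$ and then stays at $T_i+o(1)$. The fall takes $O(4^j)$ rounds, fewer than the block contains. On entering the next block, $s_i$ is multiplied by a factor between $\Lambda/4$ and $2\Lambda$. Thus \eqref{inv} persists.

Only excursions of type $r$ move $z$, and every round contains one. For the $r$-stage $\pi$ in block $j$, let $z_\pi$ be the value of $z$ at the start of the block, and let $|\varsigma_\pi|$ be a small fixed constant. Over the block, $\sum\alpha_k^2\asymp j^{-2\beta}\le1$. By \eqref{hstep}, $z$ stays within $\sqrt\kappa$ of $z_\pi$ and moves by $\asymp\sqrt{\delta_\nu}\,j^{-2\beta}$, in a direction selected by the sign of $\varsigma_\pi$.

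Layer $\nu$ has $N_\nu^r\asymp\delta_\nu^{1-p}$ blocks, all with $j\le C\nu\delta_\nu^{1-p}$. Since $2\beta\le1-\frac1{2p}$, the total available movement is at least
\[
c\sum_\nu\delta_\nu^{3/2-p}\big(\nu\delta_\nu^{1-p}\big)^{-1+1/(2p)}=c\sum_\nu\frac1{\nu(\ln\nu)^{1/p}}=\infty .
\]
We can therefore choose the signs so that $z$ stays in $[-1,1]$ and crosses $[-1/2,1/2]$ infinitely often.

\emph{Step 4: removing the control.} For an increasing homeomorphism $\vartheta:[1,\infty)\to[0,\infty)$, put
\[
G=\int_0^{|y_-|}\vartheta^{-1}(t)\,dt+\psi(w),\qquad f_0=\max\{F,G\},
\]
where $y_-$ is the coordinatewise negative part of $y$. The function $f_0$ is convex and vanishes on the axis. Near the middle point of each excursion, $f_0=F$ whatever $\vartheta$ is. If $\gamma$ has positive coordinates and $|\gamma|>1$, then at
\[
y(\gamma)=-\vartheta(|\gamma|)\gamma/|\gamma|
\]
we have $G>\psi\ge F$ and $df_0=-\ip\gamma{dy}+d\psi$, provided $w$ is close to a controlled value.

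For each starting time $k$ of an excursion, consider the map that sends $(\gamma,w,z)$ to the end of the excursion started at $(0,w,z)$. In the variables $(\alpha_k\gamma,w,z)$ its differential at the controlled values is $I+o(1)$, by \eqref{hstep} and \eqref{psi}. So it is a local diffeomorphism. Starting instead at $(y(\gamma),w,z)$ gives a continuous perturbation of this map, which is small when $\vartheta(|\gamma|)$ is small. By Brouwer's theorem, the perturbed map still covers a fixed neighborhood of the controlled endpoint.

We can thus choose, inductively in $k$, small compact neighborhoods $W_k$ of the controlled values of $(\gamma,w,z)$, with diameters tending to zero, and numbers $\epsilon_k>0$, with the following property. If $\vartheta(|\gamma|)\le\epsilon_k$ on $W_k$ for every $k$, then each point $(y(\gamma),w,z)$ arising from $W_{k+2}$ is reached by two gradient steps of $f_0$ from a point arising from $W_k$.

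Such a $\vartheta$ exists. Since $|\gamma_k|\to1$, only finitely many of these constraints concern arguments above any given number greater than $1$. Working backwards gives arbitrarily long finite sequences \eqref{method} through these compact sets, and a diagonal limit gives an infinite one. It is bounded, and its $z$-coordinate oscillates. At each of its points $f_0$ is positive and differentiable, and $|g^k|\to1$.
\end{proof}

\section{Conclusions}\label{sec:con}

For $\beta\ge0$, step-sizes of order $k^{-1/2}(\ln k)^{-\beta}$ make every bounded subgradient sequence converge on every real-analytic Hadamard $n$-manifold if and only if $\beta>\beta_n$. Square summability can therefore be relaxed in each fixed dimension, by a margin that vanishes as $n\to\infty$. On the other hand, the conclusion $d(x^k,S)\to0$ of \cite{BCLM} cannot be strengthened to convergence under their hypotheses, even in the Poincar\'e disk.

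Two questions remain. Analyticity enters only through Lemma \ref{lem:bern}, and we do not know whether Theorem \ref{thm:main} holds for all smooth metrics. Also, hyperbolic space attains the worst threshold in its dimension, but a particular manifold may have a smaller one. Its value for the positive definite matrices is not determined here.

\end{document}
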